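\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint,geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\begin{document}
\title{What a tracked particle measures: Onsager's limiting law\\ for diffusion parameter estimation in three-dimensional\\ Coulomb systems at equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading bias of the quadratic-variation estimator of the diffusion parameter when a few trajectories are tracked among Brownian particles with repulsive Newtonian interaction. The system is in equilibrium on a three-dimensional torus of side $L\ge1$, with $N$ particles per unit volume and coupling $1/N$. No cut-off is needed. The bias equals $1/N$ times an explicit function of the sampling step, up to an error $o(1/N)$ that is uniform in the step and in $L$. For infinite step and volume, this is the limiting law for self-diffusion predicted by Onsager in 1945. We also prove this law for dilute equilibrium mixtures of Brownian charged hard spheres with arbitrary valences and mobilities, without hydrodynamic interactions.
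\end{abstract}
{\small {\bf Keywords:} Partial observation, discrete observation, Coulomb gas, self-diffusion, correction to the mean-field limit, Debye--H\"uckel theory, Gaussian domination.}

\section{Introduction}

The diffusion parameter of a particle is usually read off from the squared increments of its trajectory. When the particle belongs to a large interacting population, these increments also record the forces exerted by all the particles that are not observed. Huang, Liu and Lu \cite{HLL} studied this problem for $N$ particles in $\RR^d$ with Newtonian interaction, cut off at distance $N^{-\delta}$ with $\delta<1/d$. They bounded the error of the estimator by a sampling error plus a term of order $\Delta t^{1/2}$, where $\Delta t$ is the time between observations. They asked how accurate an estimate based on a few trajectories can be, and how the accuracy is affected by a Coulomb singularity.

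Such a bound gives no information unless $\Delta t$ is small. The question addressed here is \emph{what the estimator measures at an arbitrary sampling step}. For very large steps this is an old question in physical chemistry. A moving ion leaves its screening cloud behind, and the cloud pulls it back. Onsager \cite{Ons} predicted that this lowers the diffusion coefficient of a tracer ion by an explicit multiple of the square root of the concentration. We prove this prediction, and we compute the whole transition from the bare diffusion parameter to Onsager's value.

Let $\Lambda=(\RR/L\ZZ)^3$, and let $g$ be the mean-zero solution of $-\Delta g=\delta_0-L^{-3}$. Fix a radial probability density $\psi\in C_c^\infty(\RR^3)$ supported in the unit ball. Put $\psi_\ell=\ell^{-3}\psi(\cdot/\ell)$ and $\chi_\ell=\psi_\ell*\psi_\ell$ for $\ell>0$, and $\chi_0=\delta_0$. We consider
\begin{equation}\label{sde}
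dX_i^t=\frac1N\sum_{j\ne i}F_\ell(X_i^t-X_j^t)\,dt+\sqrt{2\nu}\,dB_i^t,\qquad F_\ell=-\nabla g*\chi_\ell,\qquad i=0,\dots,n,
\end{equation}
where $N=n/L^3$. The choice $L=1$ is the mean-field scaling, and $L\to\infty$ is the thermodynamic limit. The choice $\ell=0$ gives the true repulsive Newtonian force. The system is started from its Gibbs measure, and trajectories are lifted to $\RR^3$. We observe $K\le n+1$ of them with step $\Delta t$ up to time $T=M\Delta t$, and we use the estimator of \cite{HLL},
\begin{equation}\label{est}
\widehat\nu=\frac1{6KT}\sum_{i=0}^{K-1}\sum_{l=0}^{M-1}\big|X_i^{(l+1)\Delta t}-X_i^{l\Delta t}\big|^2 .
\end{equation}

Three lines of earlier work are relevant. First, the mean-field limit for repulsive Coulomb particles with noise is known on bounded time intervals, both for time marginals \cite{BJW} and for trajectories \cite{LL}. Recent statistical work treats estimation from one trajectory \cite{PZ}, singular repulsive drifts \cite{AMS} and interacting diffusion coefficients \cite{APP}. These works do not give the correction of order $1/N$ to the motion of a tracked particle.

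Second, the long-time diffusion coefficient of a tagged particle has a variational characterization \cite{KV,DFGW}. It is positive for hard-core particles with short-range interaction \cite{Osa}, and it is smooth in the density for symmetric exclusion \cite{LOV}. For Coulomb forces, Onsager's coefficient has been derived by closing the hierarchy of correlation functions or by linearizing the equation for the empirical density; see \cite{BJRI} and the references there. To our knowledge it has not been proved.

Third, the static theory of screening is rigorous in several settings. It rests on cluster expansions \cite{BF,Imb}, or on the positivity of the sine-Gordon measure, which requires charge symmetry \cite{FP,Ken}. The planar one-component plasma was treated recently in \cite{BL}. We need static estimates for fixed particle numbers and without charge symmetry, and we prove them directly.

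Throughout the paper we write $k^2=|k|^2$ and
\[
\int_k\ :=\ \frac1{L^3}\sum_{k\in(2\pi/L)\ZZ^3\setminus\{0\}},
\]
which is read as $(2\pi)^{-3}\int_{\RR^3}dk$ when $L=\infty$. Define
\begin{equation}\label{profile}
b_L(t)=\frac13\int_k\frac{\Psi\big((1+2k^2)t\big)}{(1+k^2)(1+2k^2)},\qquad \Psi(u)=1-\frac{1-e^{-u}}u,\qquad\Psi(\infty)=1.
\end{equation}
Our main result is the following.

\begin{thm}\label{main}
Fix $\nu>0$, and let $X$ be the stationary solution of \eqref{sde}. As $N\to\infty$ and $\ell\to0$, with $\ell=0$ allowed and with no relation between $N$ and $\ell$,
\begin{equation}\label{maineq}
\EE\,\widehat\nu=\nu-\frac{b_{L/\sqrt\nu}(\Delta t)}{N\sqrt\nu}+o\Big(\frac1N\Big)
\end{equation}
uniformly in $L\ge1$, $\Delta t>0$, $K$ and $M$. When $M\to\infty$ with the other parameters fixed, $\widehat\nu$ converges almost surely to $\EE\,\widehat\nu$. Moreover, for large $N$ and small $\ell$,
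\begin{equation}\label{risk}
\EE|\widehat\nu-\nu|\le C\big((KM)^{-1/2}+N^{-1/2}\big),
\end{equation}
where $C$ depends only on $\nu$ and $\psi$.
\end{thm}

We note two consequences. By \eqref{risk}, the estimator is consistent in this setting as $N,KM\to\infty$, whatever the sampling step. Next, $b_L$ is increasing, and direct integration gives
\[
b_\infty(t)\sim\frac{\sqrt{2t}}{18\pi^{3/2}}\quad(t\to0),\qquad b_\infty(\infty)=\frac{1-2^{-1/2}}{12\pi}.
\]
The square root comes from large $k$, that is, from the singularity of the force. The second constant is Onsager's.

The proof covers general mixtures. For Brownian charged hard spheres in equilibrium, with Bjerrum length $\ell_B$ and inverse Debye length $\kappa$, Theorem \ref{ions} shows that the long-time diffusion coefficient of ion $0$ is
\begin{equation}\label{onsager}
\nu_0\Big(1-\frac{q_0^2\,\kappa\,\ell_B}{3}\,(1-\sqrt\alpha)+o(\kappa)\Big),\qquad
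\alpha=\frac{\sum_{j\ge1}q_j^2\,\nu_j/(\nu_0+\nu_j)}{\sum_{j\ge1}q_j^2},
\end{equation}
in the limit of low concentration and large volume. Here $q_j$ are the valences and $\nu_j$ the bare diffusion parameters. Other dimensions, non-equilibrium data, purely attractive systems and hydrodynamic interactions are not treated.

The proof compares two classical variational principles \cite{KV,JKO}. Test functions bound the diffusivity from above, and probability currents bound it from below. Since no relaxation estimate is used, the bounds are uniform in time and volume. There are three ingredients.

The first is a Gaussian bound for the electrostatic potential (Proposition \ref{dom}). As in proofs of Gaussian domination for spin systems \cite{FILS}, we maximize a partition function over an external field. Here we add an $L^1$ penalty, and an obstacle problem takes the place of reflection positivity.

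The second is a family of currents whose divergence is known exactly. In each of them one or two particles move, weighted by the Gibbs measure of the remaining ones. Their cost can be computed to order $1/N$ (Lemma \ref{undress}).

The third is an operator that steers these currents around the repulsive cores and commutes with the divergence (Lemma \ref{reroute}). It adapts the familiar device of cutting off a stream function in a perforated domain.

Section 2 contains the equilibrium estimates. Section 3 contains the two variational bounds and the proof of Theorem \ref{main}. Section 4 treats mixtures of hard spheres.

\section{Screening and estimates on the interaction}

In this section we show that the potential created by the unobserved particles is small, and we compute its covariance. We work in a general setting, in units where the Debye length is one.

\subsection{Preliminaries}\label{prelim}

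Fix $A\ge2$. Particles $0,\dots,n$ in $\Lambda$ have charges $q_i$, diffusion parameters $\nu_i$ and energy
\begin{equation}\label{H}
H=\sum_{i<j}\big[\eps q_iq_jG(x_i-x_j)+v_{ij}(x_i-x_j)\big],\qquad G=g*\chi_\eta .
\end{equation}
Put $m=\eps/L^3$ and $a=A\eps$. The \emph{cores} $v_{ij}=v_{ji}$ are radial upper semicontinuous functions with values in $[0,\infty]$ that vanish for $|x|>a$. We assume
\begin{equation}\label{ass}
A^{-1}\le|q_i|,\nu_i\le A,\qquad L\ge A^{-1},\qquad 0<\eps\le A\eta,\qquad m\sum_{j=1}^nq_j^2=1 .
\end{equation}
In particular $mn\le A^2$. Particle $0$ is the tracked one, and particles $1,\dots,n$ form the \emph{bath}. A \emph{subsystem} is a subset $J$ of the bath with $\kappa_J^2:=m\sum_{j\in J}q_j^2\ge1/2$.

\medskip\noindent\textbf{Notations:} We always take $\eta$ small. The symbol $o(\cdot)$ refers to $\eta\to0$, which forces $\eps\to0$, and it is uniform over all systems satisfying \eqref{ass}. Constants $C$ depend only on $A$, $\psi$ and on auxiliary data that are held fixed. We write $\fint=L^{-3}\int_\Lambda$, and probability densities are taken with respect to this normalized measure. The distance to $0$ in $\Lambda$ is $|x|$, and $\hat h(k)=\int_\Lambda he^{-ik\cdot x}$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm on the probability space. We call a random variable \emph{tame} if $\|\cdot\|_p\le C_p$ for every $p<\infty$. Set
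\[
\sigma=\eps^{1/3},\qquad\theta=\sigma^{7/8},\qquad\text{so that}\qquad\theta^2=\eps^{7/12}=o(\sqrt\eps).
\]
By H\"older's inequality, if $\xi,\xi'$ are tame and $\|\xi\|_4\le C\sigma$, then
\begin{equation}\label{holder}
\|\xi\xi'\|_4\le C\theta,\qquad\|\xi^2\xi'\|_2\le C\theta^2 .
\end{equation}
Likewise, the expectation of a tame variable over an event of probability $O(\eps^2)$ is $O(\eps^{3/2})$. Finally, $|g(x)|\le C/|x|$ by scaling. Hence
\begin{equation}\label{G}
|G(x)|\le\frac C{|x|+\eta},\qquad\eps|G|\le C,\qquad\fint G^2\le C,\qquad\fint G^4\le\frac C\eps .
\end{equation}

\subsection{Gaussian domination for the electrostatic potential}

Fix a subsystem $J$; sums in this subsection run over $J$. For an external charge $\rho\in L^\infty(\Lambda)$ define
\[
\phi=g*\Big(\rho+\eps\sum_jq_j\psi_\eta(\cdot-x_j)\Big),\qquad
Z_J(\rho)=\fint_{\Lambda^J}\exp\Big(-\frac1{2\eps}\int|\nabla\phi|^2-\sum_{i<j}v_{ij}\Big)\in(0,1].
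\]
Let $\EE_\rho$ be the corresponding Gibbs expectation. For $\rho=0$ the energy is that of \eqref{H}, restricted to $J$, plus the constant $\frac\eps2G(0)\sum q_j^2$. Expanding the square gives
\begin{equation}\label{shift}
\frac{Z_J(\rho-\eps h)}{Z_J(\rho)}=\EE_\rho\exp\Big(\int h\phi-\frac\eps2\int h\,g*h\Big).
\end{equation}

\begin{defn}
The charge $\rho$ is \emph{dominated} if, for all $h\in L^\infty(\Lambda)$,
\begin{equation}\label{domeq}
\EE_\rho\exp\Big(\int h\phi\Big)\le\exp\Big(\frac\eps2\int h\,g*h+\sigma\int|h|\Big).
\end{equation}
\end{defn}

The potential felt by the particles is $W=\psi_\eta*\phi$. Put
\[
W^j=W-\eps q_jG(\cdot-x_j),\qquad V_j(y)=\sum_{l\ne j}v_{jl}(y-x_l).
\]
The conditional density of $x_j$ given the other positions is
\[
\pi_j=\mathcal Z_j^{-1}e^{-q_jW^j-V_j},\qquad\mathcal Z_j=\fint e^{-q_jW^j-V_j}.
\]

\begin{lem}\label{local}
If $\rho$ is dominated, the following hold under $\EE_\rho$, uniformly in $y$ and $j$.
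\begin{enumerate}
\item[(i)] $e^{|W(y)|}$ is tame, and the joint density of any four or fewer positions is at most $C$.
\item[(ii)] $\|W(y)\|_4\le C\sigma$.
\item[(iii)] $\|\pi_j(y)-1\|_4\le C\theta$ and $\|\pi_j(y)-1+q_jW(y)\|_2\le C\theta^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $h=t\psi_\eta(\cdot-y)$ in \eqref{domeq}. Then $\EE_\rho e^{tW(y)}\le e^{Ct^2+\sigma|t|}$. So $e^{|W(y)|}$ is tame, and letting $t\to0$ gives $|\EE_\rho W(y)|\le\sigma$.

Let $|I|\le4$ and condition on the particles outside $I$. Removing $I$ changes $W$ by at most $C$. The cores involving $I$ vanish outside a subset of $\Lambda^I$ of relative volume at most $Cna^3/L^3\le C\eps^2$. Jensen's inequality on the complement of this subset bounds the conditional normalizing constant below by $C^{-1}\exp(-C\fint|W|)$. Thus its inverse is tame, and so is the conditional density at any given point. Taking expectations proves (i).

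(ii) Let $\omega$ be the uniform probability measure on the ball of radius $\sigma$. By \eqref{G}, $\eps(G*\omega*\omega)(0)\le C\sigma^2$. So \eqref{domeq} with $h=\pm\sigma^{-1}(\psi_\eta*\omega)(\cdot-y)$ gives $\|W*\omega(y)\|_4\le C\sigma$. By Newton's theorem,
\[
W(y)-W*\omega(y)=c(y)+\eps\sum_jq_jY(y-x_j),
\]
where $c(y)$ is deterministic and $0\le Y\le\chi_\eta*(|x|^{-1}\one_{|x|<\sigma})$. We have $\int Y\le C\sigma^2$, $\eps\int Y^2\le C\sigma^4$ and $\eps Y\le C$.

Expand the fourth moment of the sum according to which indices coincide, and use (i). A group of $p$ equal indices contributes at most $C\eps^{p-1}\int Y^p$. This is $O(\sigma^2)$ for $p=1$ and $O(\sigma^4)$ for $p\ge2$. Hence the sum is $O(\sigma)$ in $L^4$. Taking expectations in the display now gives $|c(y)|\le C\sigma$, and (ii) follows.

(iii) By (i) and \eqref{G},
\[
\|(W-W^j)(y)\|_2\le C\eps,\qquad\|(W-W^j)(y)\|_4\le C\eps^{3/4},\qquad\PP(V_j(y)>0)\le C\eps^2 .
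\]
Therefore the variable
\[
\xi=|W^j(y)|+\one_{V_j(y)>0}+\Big(\fint|W^j|^4\Big)^{1/4}+\sqrt\eps
\]
is tame and satisfies $\|\xi\|_4\le C\sigma$. Pointwise on $\Lambda$,
\begin{equation}\label{taylor}
\big|e^{-q_jW^j-V_j}-1+q_jW^j\big|\le C\big(|W^j|^2+\one_{V_j>0}\big)e^{A|W^j|}.
\end{equation}
We have $\fint W^j=0$ and $\fint\one_{V_j>0}\le C\eps^2$. By the Cauchy--Schwarz inequality, $|\mathcal Z_j-1|$ is then at most $\xi^2$ times a tame variable. Since $\mathcal Z_j^{-1}$ is tame, the same bound holds for $|\pi_j(y)-1+q_jW^j(y)|$. Now apply \eqref{holder}.
\end{proof}

\begin{proposition}[Gaussian domination]\label{dom}
There is $\eta_0>0$, depending only on $A$ and $\psi$, such that for $\eta<\eta_0$ the charge $\rho=0$ is dominated in every subsystem.
\end{proposition}

\begin{proof}
By \eqref{shift}, $\rho$ is dominated if and only if it maximizes
\[
\mathcal J(\rho)=\log Z_J(\rho)-\frac\sigma\eps\int|\rho|
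\]
over $L^\infty(\Lambda)$. We show that a maximizer exists, and then that it is zero.

\emph{Step 1.} The functional $\mathcal J$ is weak-$*$ upper semicontinuous on $\{|\rho|\le R\}$, so it has a maximizer $\rho$ there. Let $p_j$ be the density of $x_j$ under $\EE_\rho$, and put $\Phi=\EE_\rho\phi$ and $\bar\rho=\fint\rho$. Then
\begin{equation}\label{poisson}
-\Delta\Phi=\rho-\bar\rho+r,\qquad r=\psi_\eta*\Big(m\sum_jq_j(p_j-1)\Big).
\end{equation}
In particular $\Phi\in W^{2,p}(\Lambda)$ for all $p<\infty$. Both $\sup|r|$ and $|\bar\rho|$ have bounds that may depend on the system but not on $R$. For $r$ this holds because $\psi_\eta$ is bounded. For $\bar\rho$ it follows from $\mathcal J(\rho)\ge\mathcal J(0)$ and $Z_J\le1$.

The first variation of $\log Z_J$ is $-\Phi/\eps$. Hence, almost everywhere,
\[
\begin{aligned}
&\Phi\ge-\sigma\ \text{ on }\{\rho<R\},&\qquad&\Phi\le-\sigma\ \text{ on }\{\rho>0\},\\
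&\Phi\le\sigma\ \text{ on }\{\rho>-R\},&&\Phi\ge\sigma\ \text{ on }\{\rho<0\}.
\end{aligned}
\]
On the open set $\{\Phi<-\sigma\}$ we thus have $\rho=R$, and so $-\Delta\Phi>0$ if $R$ is large. Testing with $u=(-\sigma-\Phi)_+$ gives $\int u\,(-\Delta\Phi)=-\int|\nabla u|^2\le0$, so this set is empty. Likewise $\Phi\le\sigma$. The Laplacian of a $W^{2,p}$ function vanishes almost everywhere on a level set. We conclude that $|\Phi|\le\sigma$, and that
\begin{equation}\label{contact}
\Phi=-\sigma\operatorname{sign}\rho,\qquad\Delta\Phi=0,\qquad\rho=\bar\rho-r\qquad\text{a.e. on }\{\rho\ne0\}.
\end{equation}
So the constrained maximizers are bounded independently of $R$, and the constrained maximum is constant for large $R$. For such $R$, the charge $\rho$ maximizes $\mathcal J$ over all of $L^\infty$. It is therefore dominated.

\emph{Step 2.} Lemma \ref{local}(iii) gives $p_j=1-q_j\psi_\eta*\Phi+O(\theta^2)$. Hence
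\[
r=-\kappa_J^2\,\chi_\eta*\Phi+O(\theta^2),\qquad\sup|r|\le C\sigma .
\]
Integrating \eqref{poisson} and using \eqref{contact} gives $\int_{\{\rho=0\}}(r-\bar\rho)=0$. So either $\{\rho=0\}$ is a null set, or $|\bar\rho|\le\sup|r|$. In both cases $|\Delta\Phi|\le C\sigma$ almost everywhere.

By Newton's theorem, $\chi_\eta*\Phi-\Phi$ is the convolution of $\Delta\Phi$ with a kernel of $L^1$ norm $O(\eta^2)$. Therefore $r=-\kappa_J^2\Phi+o(\sigma)$ uniformly on $\Lambda$. For small $\eta$, \eqref{contact} now gives $\rho\le\bar\rho-\sigma/4$ on $\{\rho>0\}$. If this set had positive measure, the essential supremum of $\rho$ would be smaller than its mean. Thus $\rho\le0$. The symmetric argument gives $\rho\ge0$.
\end{proof}

From now on $\rho=0$. We write $\EE_J$ for $\EE_0$, and
\[
U=\eps\sum_{j\in J}q_jG(\cdot-x_j),\qquad U^j=U-\eps q_jG(\cdot-x_j)
\]
for $W$ and $W^j$. The measure is translation invariant, so $\EE_JU(0)=0$. For $j\notin J$, possibly $j=0$, the ratio of the configuration integrals $\fint e^{-H}$ of $J\cup\{j\}$ and of $J$ is
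\[
z(j,J)=\EE_J\,e^{-q_jU(0)-V_j(0)}.
\]
As in \eqref{taylor}, Lemma \ref{local} and \eqref{holder} give
\begin{equation}\label{insert}
\big\|e^{-q_jU(0)-V_j(0)}-1+q_jU(0)\big\|_2\le C\theta^2,\qquad z(j,J)=1+O(\theta^2).
\end{equation}

\begin{lem}\label{ruelle}
If $I\subset J$ and $J\setminus I$ is a subsystem, the joint density of $(x_i)_{i\in I}$ under $\EE_J$ is at most $C^{|I|}$.
\end{lem}

\begin{proof}
Dropping the cores that involve $I$, we bound the density at $(y_i)$ by
\[
\frac{Z_{J\setminus I}\big(\eps\sum_{i\in I}q_i\psi_\eta(\cdot-y_i)\big)}{Z_J(0)}\le e^{A\sigma|I|}\,\frac{Z_{J\setminus I}(0)}{Z_J(0)},
\]
where we used Proposition \ref{dom}. Now add the particles of $I$ one at a time. By \eqref{G} and \eqref{insert}, each one multiplies the partition function by at least $C^{-1}$.
\end{proof}

\subsection{The Debye--H\"uckel covariance}

Until Section \ref{final}, $\EE$ without a subscript is the Gibbs expectation of the whole bath, without particle $0$. For families $u=(u_j)_{1\le j\le n}$ put $\langle u,u'\rangle=m\sum_j\overline{u_j}\cdot u'_j$, so that $\langle q,q\rangle=1$. Define $S=S(k)$ by
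\[
Su=u-\frac{q\,\langle q,u\rangle}{1+k^2},\qquad\text{so that}\qquad S^{-1}u=u+\frac{q\,\langle q,u\rangle}{k^2}.
\]
For a family $h=(h_j)$ of real functions on $\Lambda$, let $\Xi(h)=\eps\sum_jh_j(x_j)$.

\begin{defn}
The family $h$ is \emph{admissible} if the $\hat h_j$ are restrictions of smooth functions supported in a fixed compact subset of $\RR^3\setminus\{0\}$, with derivatives of every order bounded uniformly in $j$ and in the system.
\end{defn}

By Poisson summation, an admissible family satisfies $\int h_j=0$ and $|h_j(x)|\le C(1+|x|)^{-4}$.

\begin{proposition}[Covariance]\label{cov}
For admissible $h$ we have $\|\Xi(h)\|_4\le C\theta$ and
\begin{align*}
\EE\,U(0)^2&=\eps\int_k\frac1{k^2(1+k^2)}+o(\eps),\\
\EE\,U(0)\,\Xi(h)&=\eps\int_k\frac{\langle q,\hat h\rangle}{1+k^2}+o(\eps),\\
\EE\,\Xi(h)^2&=\eps\int_k\langle\hat h,S\hat h\rangle+o(\eps).
\end{align*}
\end{proposition}

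\begin{proof}
For bounded functions $u_j$ with $\int|u_j|\le C$, consider the compensated sum
\[
\Xi^c(u)=\eps\sum_j\Big(u_j(x_j)-\fint u_j\pi_j\Big).
\]
By Lemma \ref{local}(iii),
\begin{equation}\label{comp}
\Xi^c(u)=\Xi(u)-\EE\,\Xi(u)+\int\langle q,u\rangle\,U+O_{L^2}(\theta^2).
\end{equation}
The $j$th term of $\Xi^c(u)$ is orthogonal to every function of the other particles. So if $\int h_j=0$ and $\fint|h_j|\le C$, then
\begin{equation}\label{orth}
\begin{aligned}
\EE\,\Xi^c(u)\,\Xi(h)&=\eps^2\sum_j\EE\Big[\fint u_jh_j\pi_j-\fint u_j\pi_j\fint h_j(\pi_j-1)\Big]\\
&=\eps\int\langle u,h\rangle+O(\eps\theta).
\end{aligned}
\end{equation}
Here we used $\EE\pi_j=1$.

Let $\mathcal Y$ be the periodic Green function of $1-\Delta$, and take $u_j=q_j\chi_\eta*\mathcal Y$. Then
\[
\Xi(u)-\EE\,\Xi(u)=\int\mathcal Y\,(-\Delta U)=U(0)-\int\mathcal YU,\qquad\int|\chi_\eta*\mathcal Y-\mathcal Y|\le C\eta .
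\]
Thus \eqref{comp} reads $\Xi^c(u)=U(0)+O_{L^2}(\eta\|U(0)\|_2+\theta^2)$. Apply \eqref{orth} with $h_j=q_jG$, for which $\Xi(h)=U(0)$. This gives
\[
\|U(0)\|_2^2=\eps\int_k\frac{\hat\chi_\eta^2}{k^2(1+k^2)}+O\big(\eps\theta+\eta\|U(0)\|_2^2+\theta^2\|U(0)\|_2\big).
\]
Since $\theta^2=o(\sqrt\eps)$, the first formula follows.

For admissible $h$, define another admissible family by
\[
\hat u=\hat h-q\,\frac{\hat\chi_\eta\langle q,\hat h\rangle}{k^2+\hat\chi_\eta}.
\]
Then $u_j+q_jG*\langle q,u\rangle=h_j$, so \eqref{comp} reads $\Xi^c(u)=\Xi(h)+O_{L^2}(\theta^2)$. Now \eqref{orth} gives the third formula. The second follows from \eqref{orth} with the first choice of $u$.

Finally, write $\Xi=\Xi(h)$ and $\Xi_j=\Xi-\eps h_j(x_j)$. Lemma \ref{local}(iii) gives $\|\Xi-\Xi^c(h)\|_4\le C\theta$. In the $j$th term of $\EE[\Xi^c(h)\,\Xi^3]$ we may replace $\Xi^3$ by $\Xi^3-\Xi_j^3$. That term is then at most
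\[
C\eps^2\,\EE\Big[(\Xi_j^2+\eps^2)\fint|h_j|\pi_j\Big]\le C\eps m\big(\|\Xi\|_4^2+\eps^2\big).
\]
Summing over $j$ gives $\|\Xi\|_4^4\le C(\eps\|\Xi\|_4^2+\eps^3+\theta\|\Xi\|_4^3)$. Hence $\|\Xi\|_4\le C\theta$.
\end{proof}

\section{Parameter estimation and the proof of Theorem \ref{main}}

In this section we compute the mean square displacement of particle $0$. Let $\mu\propto e^{-H}$ be the Gibbs density of all $n+1$ particles. It is lower semicontinuous, so the form $\EE_\mu\sum_i\nu_i|\nabla_if|^2$ on smooth functions is closable. Let $X$ be the stationary reversible diffusion associated with its closure \cite{FOT}, and let $\mathcal L$ be its generator.

When the cores are smooth away from the origin, $X$ solves
\[
dX_i=-\nu_i\nabla_iH\,dt+\sqrt{2\nu_i}\,dB_i .
\]
Indeed, $\mu$ is bounded and the collision set has codimension three, so this set has zero capacity. For hard cores, the form defines the reflected dynamics. Put
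\[
D(t)=\frac{\EE_\mu|X_0^t-X_0^0|^2}{6t}.
\]
With $e=(1,0,0)$ and $\lambda\ge0$, define
\begin{equation}\label{var}
\cD_\lambda=\inf_{f\in C^\infty(\Lambda^{n+1})}\EE_\mu\Big[\nu_0|e+\nabla_0f|^2+\sum_{j\ge1}\nu_j|\nabla_jf|^2+\lambda f^2\Big].
\end{equation}
The next lemma is standard in substance \cite{KV,DFGW}.

\begin{lem}\label{spectral}
There is a finite measure $\varrho$ on $(0,\infty)$ such that
\[
\cD_\lambda=\nu_0-\int\frac s{s+\lambda}\,\varrho(ds),\qquad D(t)=\nu_0-\int\Psi(st)\,\varrho(ds).
\]
In particular $D(\infty):=\lim_{t\to\infty}D(t)$ exists and equals $\cD_0$.
\end{lem}

\begin{proof}
The functional $f\mapsto\nu_0\EE_\mu[e\cdot\nabla_0f]$ is bounded in the Dirichlet seminorm. So it equals $\EE_\mu[\xi\,(-\mathcal L)^{1/2}f]$ for some $\xi\in L^2(\mu)$ orthogonal to $\ker\mathcal L$. The first formula holds with $\varrho$ the spectral measure of $\xi$ for $-\mathcal L$.

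Let $\lambda>0$, let $f$ be the minimizer in the form domain, and put $\mathcal A_t=e\cdot(X_0^t-X_0^0)$. On the covering space, $\mathcal L(e\cdot x_0+f)=\lambda f$ weakly. By Fukushima's decomposition \cite[Chapter 5]{FOT}, which is It\^o's formula in the smooth case,
\[
\mathcal M_t=\mathcal A_t+f(X^t)-f(X^0)-\lambda\int_0^tf(X^s)\,ds
\]
is a continuous martingale with variance $2t(\cD_\lambda-\lambda\EE_\mu f^2)$. At an independent exponential time $\tau$ of rate $\lambda$,
\[
\mathcal A_\tau=f(X^0)+\mathcal M_\tau-\Big(f(X^\tau)-\lambda\int_0^\tau f(X^s)\,ds\Big).
\]
The bracket is a compensated jump with variance $\EE_\mu f^2$, and the three terms are orthogonal. Hence $\EE_\mu\mathcal A_\tau^2=2\cD_\lambda/\lambda$. By cubic symmetry, this says that $\lambda^2\int_0^\infty e^{-\lambda t}\,tD(t)\,dt=\cD_\lambda$. Since $\lambda^2\int_0^\infty e^{-\lambda t}\,t\Psi(st)\,dt=s/(s+\lambda)$, uniqueness of the Laplace transform gives the second formula.
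\end{proof}

For $k\ne0$ and $\lambda\ge0$ put
\[
\nu'=\nu_0+\frac\lambda{k^2},\qquad\alpha'=m\sum_{j\ge1}\frac{q_j^2\nu_j}{\nu'+\nu_j},\qquad
c_\lambda(k)=\frac{\nu_0^2q_0^2\,(1-\alpha')}{\nu'(1+k^2)(\alpha'+k^2)}.
\]

\begin{thm}\label{resolvent}
In the setting of Section \ref{prelim}, for each fixed $\lambda\ge0$,
\[
\cD_\lambda=\nu_0-\frac\eps3\int_kc_\lambda+o(\eps).
\]
\end{thm}

We prove the two inequalities separately. Both use the family
\[
\beta_j(k)=\frac{\nu_0q_0q_j}{(\nu'+\nu_j)(\alpha'+k^2)}.
\]
It satisfies $\nu'\langle q,\beta\rangle=\nu_0q_0(1-\alpha')/(\alpha'+k^2)$. Writing $\nu\beta=(\nu_j\beta_j)$, we deduce
\begin{equation}\label{beta}
\nu'S\beta+\nu\beta=\frac{\nu_0q_0\,q}{1+k^2},\qquad
c_\lambda=\frac{\nu_0q_0\langle q,\beta\rangle}{1+k^2}=\nu'\langle\beta,S\beta\rangle+\langle\beta,\nu\beta\rangle .
\end{equation}
Let $e_k=k\,(k\cdot e)/k^2$. By cubic symmetry, $|e_k|^2$ may be replaced by $1/3$ under $\int_k$ when it multiplies a radial function.

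Fix a radial $\zeta\in C_c^\infty(\RR^3\setminus\{0\})$ with $0\le\zeta\le1$, and put
\[
\delta(\zeta)=\sup_{L\ge1/A}\int_k\frac{1-\zeta}{k^2(1+k^2)} .
\]
Comparison of the sum with an integral shows that $\delta(\zeta)$ can be made arbitrarily small. It therefore suffices to prove each inequality up to $C\delta(\zeta)\eps+o(\eps)$, with $C$ independent of $\zeta$. Note that $0\le c_\lambda\le C/(k^2(1+k^2))$.

\subsection{The upper bound}

Take $f=\eps\sum_ju_j(x_0-x_j)$ with $\hat u_j=-i\zeta\beta_j\,(k\cdot e)/k^2$. Then $\widehat{\nabla u_j}=\zeta\beta_je_k$, and these families are admissible.

By translation invariance we may put $x_0=0$. The law of the bath then has density
\[
\Gamma=z_0^{-1}e^{-q_0U(0)-V_0(0)},\qquad z_0=z(0,\{1,\dots,n\}),
\]
with respect to $\EE$. By \eqref{insert} and Proposition \ref{cov}, $\|\Gamma-1+q_0U(0)\|_2\le C\theta^2$ and $\|\Gamma-1\|_2\le C\sqrt\eps$. Hence, for admissible $h$,
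\[
\EE\,\Gamma\,\Xi(h)=-\eps q_0\int_k\frac{\langle q,\hat h\rangle}{1+k^2}+o(\eps),\qquad
\EE\,\Gamma\,\Xi(h)^2=\eps\int_k\langle\hat h,S\hat h\rangle+o(\eps).
\]
In both formulas the additional error is $O(\sqrt\eps\,\theta^2)$. They evaluate the terms of \eqref{var} that contain $\nabla_0f$ and $f^2$.

The remaining term is $\eps\,\EE\,\Gamma\,\Xi(h)$ with $h_j=\nu_j|\nabla u_j|^2$. Here $\|\Xi(h)\|_2\le C$ by Lemma \ref{local}(i), so $\Gamma$ may be replaced by $1$. Collecting terms and using \eqref{beta},
\begin{align*}
\cD_\lambda&\le\nu_0+\frac\eps3\int_k\Big[\zeta^2\big(\nu'\langle\beta,S\beta\rangle+\langle\beta,\nu\beta\rangle\big)-2\zeta\,\frac{\nu_0q_0\langle q,\beta\rangle}{1+k^2}\Big]+o(\eps)\\
&=\nu_0-\frac\eps3\int_k(2\zeta-\zeta^2)\,c_\lambda+o(\eps).
\end{align*}
This is the required upper bound.

\subsection{The lower bound}

Suppose that $\cV=(\cV_0,\dots,\cV_n)$ and $\cR$ belong to $L^2(\mu)$ and satisfy $\operatorname{div}(\mu\cV)=\mu\cR$ on $\Lambda^{n+1}$ in the sense of distributions. Completing the squares in \eqref{var} and integrating by parts gives
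\begin{equation}\label{dual}
\cD_\lambda\ge2\,\EE_\mu[e\cdot\cV_0]-\sum_{i\ge0}\frac{\EE_\mu|\cV_i|^2}{\nu_i}-\frac{\EE_\mu\cR^2}\lambda .
\end{equation}
For $\lambda=0$ we require $\cR=0$ and omit the last term.

Let $P$ be the Gibbs density of the bath. Let $P^j$ and $\EE^j$ refer to the bath without $j$, and $P^{jl}$ and $\EE^{jl}$ to the bath without $j$ and $l$. Under each expectation, $U$ is the potential of the particles that are present. With $z_j=z(j,\{1,\dots,n\}\setminus\{j\})$, define
\begin{equation}\label{rj}
r_j=z_je^{q_jU^j(x_j)},\qquad\text{so that}\qquad r_jP=e^{-V_j(x_j)}P^j .
\end{equation}
Put
\[
\Theta(h)=\eps\sum_jr_jh_j(x_j),\qquad\EE^*[\,\cdot\,]=z_0\,\EE\big[e^{q_0U(0)}\,\cdot\,\big].
\]

\begin{lem}\label{undress}
For admissible $h$,
\begin{align*}
\EE^*1&=1+\eps q_0^2\int_k\frac1{k^2(1+k^2)}+o(\eps),\\
\EE^*\Theta(h)&=\eps q_0\int_k\frac{\langle q,\hat h\rangle}{k^2}+o(\eps),\\
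\EE^*\Theta(h)^2&=\eps\int_k\langle\hat h,S^{-1}\hat h\rangle+o(\eps).
\end{align*}
Moreover, $\EE^*[r_j^2h_j(x_j)^2]=L^{-3}\big(\int h_j^2+o(1)\big)$ uniformly in $j$.
\end{lem}

\begin{proof}
Taylor's formula and \eqref{holder} give
\[
\EE e^{\pm q_0U(0)}=1+\tfrac12q_0^2\,\EE U(0)^2+O(\sqrt\eps\,\theta^2).
\]
Also $z_0=\EE e^{-q_0U(0)}+O(\eps^{3/2})$. The first formula now follows from Proposition \ref{cov}.

By \eqref{rj},
\[
\EE^*[r_jh_j(x_j)]=z_0\fint h_j(y)\,e^{\eps q_0q_jG(y)}\;\EE^j\big[e^{q_0U(0)-V_j(y)}\big]\,dy .
\]
Dropping $V_j$ changes the inner expectation by $O(\eps^{3/2})$. What remains of it does not depend on $y$, and it equals $1+o(1)$. Since $\int h_j=0$, $\eps|G|\le C$ and $\int|h_j|G^2\le C$, the right side equals $L^{-3}(\eps q_0q_j\int h_jG+o(\eps))$. Summing over $j$ gives the second formula. Similarly,
\[
\EE^*[r_j^2h_j(x_j)^2]=z_0z_j\fint h_j(y)^2\,e^{\eps q_0q_jG(y)}\;\EE^j\big[e^{q_0U(0)+q_jU(y)-V_j(y)}\big]\,dy .
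\]
The inner expectation is $1+o(1)$ uniformly in $y$, which proves the last assertion.

For $j\ne l$, we have
\[
r_jr_lP=c_{jl}\,e^{\eps q_jq_lG(x_j-x_l)-V}P^{jl}.
\]
Here $V$ is the sum of the cores involving $j$ or $l$, and the constant $c_{jl}$ is $1+o(1)$ by \eqref{insert}. Dropping $V$ changes $\EE^*[r_jr_lh_j(x_j)h_l(x_l)]$ by $O(L^{-6}\eps^{3/2})$. What remains is
\[
\frac{1+o(1)}{L^6}\iint h_j(y)h_l(y')\,e^{\eps[q_0q_jG(y)+q_0q_lG(y')+q_jq_lG(y-y')]}\,dy\,dy' .
\]
Expand the exponential to first order. The remainder integrates to $O(\eps^2)$. The constant term and the terms in $G(y)$ and $G(y')$ integrate to zero. Thus the terms with $j\ne l$ contribute $\eps\int_k|\langle q,\hat h\rangle|^2/k^2+o(\eps)$ to $\EE^*\Theta(h)^2$. Adding the terms with $j=l$ gives the third formula.
\end{proof}

A current that enters a core may have infinite cost in \eqref{dual}. The next lemma removes this difficulty. We use differential forms: vector fields are $2$-forms on $\Lambda$ and $5$-forms on $\Lambda^2$, and the exterior derivative $\dd$ acts on them as the divergence.

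\begin{lem}\label{reroute}
Let $J$ be the bath, or the bath without one particle. To each configuration of $J$ one can assign, covariantly under translations, a function $\sn:\Lambda\to\{0,1,2,\dots\}$ and a degree-preserving linear map $\cT$ on smooth forms of degrees $1,2,3$, such that:
\begin{enumerate}
\item[(i)] $\dd\cT=\cT\dd$, and $\cT\omega$ vanishes within distance $a$ of every particle;
\item[(ii)] $|\cT\omega-\omega|(x)\le C\,\sn(x)\sup\{|\omega(y)|:|y-x|\le6a\,\sn(x)\}$;
\item[(iii)] $\EE_J\,\sn(x)^p\le C_p\,\eps^2$ for every $p\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
A \emph{cluster} is a connected component of the union of the open balls of radius $3a$ around the particles. Let $n_*=\lfloor c_*L/\eps\rfloor$. We choose $c_*=c_*(A)$ so small that $6an_*<L/4$, and that removing any $n_*$ particles from $J$ leaves a subsystem.

If some cluster contains at least $n_*$ particles, call the configuration \emph{bad}, and set $\cT=0$ and $\sn\equiv n_*$. Then (i) and (ii) are immediate.

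Otherwise, let $\sn(x)$ be the number of particles in the cluster containing $x$, and let $\sn=0$ outside the clusters. Each cluster lies in a Euclidean ball of radius $6a\sn$ centred at its particle of lowest label. Let $\mathcal P$ be the Poincar\'e homotopy operator of this ball. On forms of positive degree, $\dd\mathcal P+\mathcal P\dd$ is the identity. Moreover, $|\mathcal P\omega(x)|$ is at most $Ca\sn$ times the supremum of $|\omega|$ on the segment from the centre to $x$.

Mollify a function of the distance to the particles to obtain a smooth $\gamma$ with values in $[0,1]$ and $|\nabla\gamma|\le C/a$, equal to $0$ at distance at most $a$ and to $1$ at distance at least $2a$. On each cluster set
\[
\cT\omega=\gamma\,\omega+\dd\gamma\wedge\mathcal P\omega,
\]
and set $\cT\omega=\omega$ elsewhere. Then
\[
\dd\cT\omega=\gamma\,\dd\omega+\dd\gamma\wedge(\omega-\dd\mathcal P\omega)=\cT\dd\omega,
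\]
and (i) and (ii) follow.

Let $1\le s\le n_*$. If the cluster of $x$ has at least $s$ particles, then $s$ of them form a tree with edges shorter than $6a$, rooted within $3a$ of $x$. By Lemma \ref{ruelle} and Cayley's formula, this has probability at most
\[
\binom ns s^{s-1}(Ca^3/L^3)^s\le(C\eps^2)^s .
\]
Likewise, the configuration is bad with probability at most $Cn(C\eps^2)^{n_*-1}$. Since $n\le Cn_*^3$ and $n_*\ge1/(C\eps)$, we obtain (iii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{resolvent}]
\emph{Step 1: two-particle currents.} On $\Lambda^2$ define the vector fields $w_j(x,y)=\big(w_j^0(x-y),w_j^1(x-y)\big)$ by
\[
\hat w_j^0=\zeta\nu_0\Big((S\beta)_j\,e_k-\frac{q_0q_j\,e}{1+k^2}\Big),\qquad\hat w_j^1=-\zeta\nu_j\beta_j\,e_k .
\]
By \eqref{beta}, $\operatorname{div}w_j$ is the function of $x-y$ with Fourier transform
\begin{equation}\label{divw}
ik\cdot(\hat w_j^0-\hat w_j^1)=-i\zeta\lambda\,(S\beta)_j\,(k\cdot e)/k^2 .
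\end{equation}
If $\lambda=0$, then $w_j$ is a closed $5$-form with Fourier support away from zero. So $w_j=\dd\omega_j$, where $\omega_j=\dd^*(\dd\dd^*+\dd^*\dd)^{-1}w_j$ is a $4$-form with admissible coefficients. If $\lambda>0$, put $\omega_j=0$.

Let $\cT^j$ and $\sn^j$ be given by Lemma \ref{reroute} for the bath without $j$. A form of degree at least $4$ on $\Lambda^2$ has positive degree in each variable. We can therefore apply $\cT^j$ in both variables, and the resulting operator $\mathbf T^j$ commutes with $\dd$. Let $\gamma_0=\gamma_0(x-y)$ be a smooth cut-off with gradient $O(1/a)$, equal to $0$ for $|x-y|\le a$ and to $1$ for $|x-y|\ge2a$. Set
\[
\tilde w_j=\gamma_0\,\mathbf T^jw_j+\dd\gamma_0\wedge\mathbf T^j\omega_j .
\]
Then
\[
\dd\tilde w_j=\gamma_0\,\mathbf T^j\dd w_j+\dd\gamma_0\wedge\mathbf T^j(w_j-\dd\omega_j).
\]
In particular $\operatorname{div}\tilde w_j=0$ when $\lambda=0$. The field $\tilde w_j$ vanishes when $|x-y|\le a$, and when $x$ or $y$ is within $a$ of a bath particle other than $j$.

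Lemma \ref{reroute}(ii), applied in each variable, and the decay of admissible kernels give
\begin{equation}\label{err}
\big(|\tilde w_j-w_j|+|\operatorname{div}(\tilde w_j-w_j)|\big)(0,y)\le C\,\varpi(y)\,s_j(y)^6,
\end{equation}
where
\[
\varpi(y)=(1+|y|)^{-4}+\eps^{-1}\one_{|y|\le2a},\qquad s_j(y)=\sn^j(0)+\sn^j(y)+\one_{|y|\le2a}.
\]

\emph{Step 2: the full current.} Let $\cT$ and $\sn$ be associated with the whole bath. Define
\begin{gather*}
\mu\cV_0=\nu_0P\,(\cT e)(x_0)+\eps\sum_jP^j\,\tilde w_j^0(x_0,x_j),\qquad\mu\cV_j=\eps P^j\,\tilde w_j^1(x_0,x_j),\\
\mu\cR=\eps\sum_jP^j\operatorname{div}\tilde w_j(x_0,x_j).
\end{gather*}
The right sides vanish wherever $\mu$ does. Neither $P$ nor $\cT$ depends on $x_0$, and neither $P^j$ nor $\cT^j$ depends on $(x_0,x_j)$. Hence $\operatorname{div}(\mu\cV)=\mu\cR$ exactly, and $\cR=0$ if $\lambda=0$. Since $\int w_j^0=0$, Lemma \ref{reroute} and \eqref{err} give
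\begin{equation}\label{mean}
\EE_\mu[e\cdot\cV_0]=\nu_0+O(\eps^2).
\end{equation}
On the support of each term, the cores of the moving particles vanish. So \eqref{rj} and translation invariance give
\begin{align*}
\EE_\mu|\cV_0|^2&=\EE^*\Big|\nu_0(\cT e)(0)+\eps\sum_jr_j\tilde w_j^0(0,x_j)\Big|^2,\\
\EE_\mu|\cV_j|^2&=\eps^2\,\EE^*\big|r_j\tilde w_j^1(0,x_j)\big|^2,\\
\EE_\mu\cR^2&=\EE^*\Big(\eps\sum_jr_j\operatorname{div}\tilde w_j(0,x_j)\Big)^2 .
\end{align*}

\emph{Step 3: the cores do not contribute.} Let
\[
\mathcal E=\sn(0)+\eps\sum_jr_j\varpi(x_j)s_j(x_j)^6 .
\]
We claim that
\begin{equation}\label{small}
\EE^*[\mathcal E+\mathcal E^2]\le C\eps^{3/2}.
\end{equation}
For $\sn(0)$ this follows from Lemma \ref{reroute}(iii) and H\"older's inequality. By the Cauchy--Schwarz inequality, the square of the sum is at most
\[
Q\;\eps\sum_jr_j^2\varpi(x_j)s_j(x_j)^{12},\qquad Q=\eps\sum_l\varpi(x_l).
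\]
We have $\eps\varpi\le C$ and $\int\varpi\le C$. So removing particle $j$ changes $Q$ by at most $C$, and $\|Q\|_8\le C$ under $\EE^j$ by Lemma \ref{ruelle}. By \eqref{rj}, the $\EE^*$-expectation of the last sum, multiplied by $Q$, is at most
\[
Cm\sum_j\int\varpi(y)\;\EE^j\big[(1+Q)\,e^{A|U(0)|+A|U(y)|}\,s_j(y)^{12}\big]\,dy
\le C\int\varpi(y)\big(\eps^{3/2}+\one_{|y|\le2a}\big)\,dy\le C\eps^{3/2}.
\]
The first moment is bounded in the same way, without $Q$. This proves \eqref{small}. The same computation gives
\begin{equation}\label{small2}
\eps^2\sum_j\EE^*\big[r_j^2\varpi(x_j)^2s_j(x_j)^{12}\big]\le C\eps\int\varpi(y)^2\big(\eps^{3/2}+\one_{|y|\le2a}\big)\,dy\le C\eps^2 .
\end{equation}

Now replace $\cT e$ by $e$ and $\tilde w_j$ by $w_j$ in the formulas of Step 2. By \eqref{err}, \eqref{small} and Lemma \ref{undress}, this changes $\EE_\mu|\cV_0|^2$ and $\EE_\mu\cR^2$ by at most
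\[
C\Big(\EE^*\mathcal E+\sqrt\eps\,(\EE^*\mathcal E^2)^{1/2}+\EE^*\mathcal E^2\Big)=O(\eps^{5/4}).
\]
By \eqref{small2}, it changes $\sum_{j\ge1}\EE_\mu|\cV_j|^2/\nu_j$ by $O(\eps^{3/2})$.

\emph{Step 4: the cost.} We apply Lemma \ref{undress}. Since $S^{-1}q=(1+k^2)q/k^2$, its three formulas combine into a square:
\[
\EE_\mu|\cV_0|^2=\nu_0^2+\eps\int_k\langle\mathsf y,S^{-1}\mathsf y\rangle+o(\eps),
\]
where
\[
\mathsf y=\hat w^0+\frac{\nu_0q_0\,q\,e}{1+k^2}=\zeta\,\nu_0(S\beta)\,e_k+(1-\zeta)\,\frac{\nu_0q_0\,q\,e}{1+k^2}.
\]
Convexity of the quadratic form gives the first inequality below. The second comes from the last assertion of Lemma \ref{undress}. The third, for $\lambda>0$, comes from \eqref{divw}.
\begin{align*}
\frac{\EE_\mu|\cV_0|^2}{\nu_0}&\le\nu_0+\frac\eps3\int_k\nu_0\langle\beta,S\beta\rangle+\nu_0q_0^2\,\delta(\zeta)\,\eps+o(\eps),\\
\sum_{j\ge1}\frac{\EE_\mu|\cV_j|^2}{\nu_j}&\le\frac\eps3\int_k\langle\beta,\nu\beta\rangle+o(\eps),\\
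\frac{\EE_\mu\cR^2}\lambda&\le\frac\eps3\int_k\frac\lambda{k^2}\langle\beta,S\beta\rangle+o(\eps).
\end{align*}
By \eqref{beta}, the three integrands add up to $c_\lambda$. Inserting these bounds and \eqref{mean} into \eqref{dual} gives
\[
\cD_\lambda\ge\nu_0-\frac\eps3\int_kc_\lambda-\nu_0q_0^2\,\delta(\zeta)\,\eps-o(\eps).
\]
This completes the proof of Theorem \ref{resolvent}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{final}

Divide lengths by $\sqrt\nu$. Then \eqref{sde} becomes a system with $q_i=\nu_i=1$, torus side $L'=L/\sqrt\nu$, cut-off $\ell'=\ell/\sqrt\nu$ and $\eps=1/(N\nu^{3/2})$. Note that $\eps n=L'^3$.

If $\ell'\ge\eps$, take $\eta=\ell'$ and $v_{ij}=0$. Otherwise take $\eta=\eps$ and
\[
v_{ij}=\frac\eps{4\pi|x|}*(\chi_{\ell'}-\chi_\eps).
\]
By Newton's theorem, this function is nonnegative and vanishes for $|x|>2\eps$. In both cases the energy is \eqref{H} up to a constant, and \eqref{ass} holds with $A$ depending only on $\nu$. Also $\eta\to0$ as $N\to\infty$ and $\ell\to0$. By stationarity and exchangeability, $\EE\,\widehat\nu=\nu D(\Delta t)$.

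In this case $c_\lambda=(1+k^2)^{-1}(\lambda+1+2k^2)^{-1}$. Define a measure $\varrho_{L'}$ by
\[
\int\varphi\,d\varrho_{L'}=\frac13\int_k\frac{\varphi(1+2k^2)}{(1+k^2)(1+2k^2)} .
\]
Lemma \ref{spectral} and Theorem \ref{resolvent} say that
\[
\int\frac s{s+\lambda}\,\big(\eps^{-1}\varrho-\varrho_{L'}\big)(ds)\longrightarrow0\qquad\text{for every }\lambda\ge0 .
\]
The functions $s/(s+\lambda)$, including the constant $1$ for $\lambda=0$, span a dense subspace of $C([0,\infty])$.

Take any sequence of systems with $\eta\to0$, and pass to a subsequence along which $L'\to L_*\in(0,\infty]$. Then $\varrho_{L'}$ converges weakly on $[0,\infty]$ to $\varrho_{L_*}$, and hence so does $\eps^{-1}\varrho$. The limit has no mass at $0$ or $\infty$. It follows that the nondecreasing functions $\eps^{-1}(1-D(t))$ and $b_{L'}(t)$ both converge pointwise on $[0,\infty]$ to the continuous function $b_{L_*}(t)$. By monotonicity the convergence is uniform. Therefore
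\[
\sup_{t>0}\big|D(t)-1+\eps\,b_{L'}(t)\big|=o(\eps),
\]
which is \eqref{maineq}.

The diffusion is nondegenerate on the connected set of configurations without collisions. So the stationary sequence of increments is ergodic, and Birkhoff's theorem gives the almost sure convergence.

Finally, write each increment in \eqref{est} as a Brownian increment plus a drift integral. Let $\nu_B$ and $\mathcal I$ be the expression \eqref{est} computed from the first part and from the second part alone. As in \cite{HLL}, $3KM\nu_B/\nu$ has the law $\chi^2(3KM)$, and
\[
|\widehat\nu-\nu_B|\le\mathcal I+2\sqrt{\mathcal I\,\nu_B}.
\]
Time reversal changes the sign of an increment of $X_i$ and leaves the drift integral unchanged. These two variables are therefore orthogonal. This gives $\EE\,\mathcal I=\nu-\EE\,\widehat\nu\le C/N$, and \eqref{risk} follows from the Cauchy--Schwarz inequality. \qed

\section{Extension to mixtures of charged hard spheres}

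In this section we apply Theorem \ref{resolvent} to the primitive model of an electrolyte. Ions $0,\dots,n$ are hard spheres with radii $R_i$, valences $q_i$ and bare diffusion parameters $\nu_i$, on a three-dimensional torus of side $L$. On configurations without overlap, their energy in units of $k_BT$ is
\[
4\pi\ell_B\sum_{i<j}q_iq_j\,g(x_i-x_j).
\]
Any net charge is compensated by the uniform background contained in $g$. The dynamics is the stationary reflected diffusion defined in Section 3. The inverse Debye length $\kappa$ is given by
\[
\kappa^2=\frac{4\pi\ell_B}{L^3}\sum_{j\ge1}q_j^2 .
\]
At fixed composition, $\kappa$ is proportional to the square root of the concentration.

\begin{thm}[Onsager's limiting law]\label{ions}
Fix $\ell_B>0$, and suppose that all $R_i$, $|q_i|$ and $\nu_i$ lie in a fixed compact subset of $(0,\infty)$. Let $\alpha$ be as in \eqref{onsager}. As $\kappa\to0$ and $\kappa L\to\infty$,
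\[
\lim_{t\to\infty}\frac{\EE|X_0^t-X_0^0|^2}{6t}=\nu_0\Big(1-\frac{q_0^2\,\kappa\,\ell_B}3\,(1-\sqrt\alpha)+o(\kappa)\Big),
\]
uniformly in the composition of the mixture. In particular, the expansion holds for the upper and lower limits as $L\to\infty$ at fixed concentrations.
\end{thm}

\begin{proof}
Multiply lengths by $\kappa$ and times by $\kappa^2$. This leaves diffusion coefficients unchanged. The torus then has side $\kappa L$, the coupling is $\eps=4\pi\ell_B\kappa$, and $\eps\sum_{j\ge1}q_j^2=(\kappa L)^3$.

Take $\eta=\kappa\min_iR_i$. Let $v_{ij}=\infty$ for $|x|\le\kappa(R_i+R_j)$, and $v_{ij}=0$ otherwise. By Newton's theorem, $G-g$ is constant on $\{|x|>2\eta\}$. So the energy is \eqref{H} up to a constant, and \eqref{ass} holds with a fixed $A$. Lemma \ref{spectral} and Theorem \ref{resolvent} with $\lambda=0$ give
\[
D(\infty)=\nu_0-\frac{\eps\,\nu_0q_0^2}3\int_k\Big(\frac1{\alpha+k^2}-\frac1{1+k^2}\Big)+o(\eps),
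\]
where $\int_k$ refers to the torus of side $\kappa L$. The number $\alpha$ stays in a compact subset of $(0,1)$. As $\kappa L\to\infty$, the Riemann sum therefore converges uniformly to $(1-\sqrt\alpha)/(4\pi)$. Substituting $\eps=4\pi\ell_B\kappa$ completes the proof.
\end{proof}

\end{document}
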